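# Community detection in higher-order networks can be as hard as learning parity with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recording more types of edges can hide a community structure from every efficient algorithm. We prove this for a labeled stochastic blockmodel with two modules, assuming that learning parity with noise in dimension $n$ cannot be solved in time $n^{O(\sqrt n)}$. The network has $N$ vertices and $N^{1+a}$ edge types, where $0<a<1/3$, and each type has on average a small multiple of $\ln N$ edges. An unknown random subset of the types, of density $N^{-\kappa}$, is assortative, and the rest are noise. Merging all types recovers the modules when $\kappa<a/2$. Under the assumption, no polynomial-time algorithm beats chance when $\kappa>a/2$. The information-theoretic threshold, which we also determine, is strictly larger, and the lower-order network formed by the assortative types remains easy for all $\kappa<a$.

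---

Imagine that the ties among a group of people are logged with their occasions, with one edge type for each meeting, project, or message thread. Some occasions reflect the social groups, most do not, and the log does not say which. Had only the former been recorded, community detection would be routine. The full log contains all of those edges. Can the groups still be found?

Kawamoto [1] asked whether such a higher-order network is always preferable to a lower-order one. He argued by a stability analysis that the expectation–maximization algorithm with belief propagation can fail on a network, yet succeed once an edge type is discarded. He called this algorithmic infeasibility. His analysis concerns one algorithm and a bounded number of types, for which every lower-order network can be tried in turn. It leaves open whether infeasibility can be a property of the problem itself.

We show that it can when the types are numerous, by a reduction from a standard cryptographic problem. The reduction reaches the exponent at which the simplest algorithm starts to work, so it locates the algorithmic detectability threshold.

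We use the labeled stochastic blockmodel (labeled SBM) on a set $V$ of $N$ vertices, with independent uniform module assignments $\sigma_i\in\{\pm1\}$, which we also call spins. Fix rational constants

$$
0<a<\tfrac13,\qquad 0<b_0\le \tfrac{a}{32},\qquad 0<\theta\le1,\qquad \kappa>0, \tag{1}
$$

and put $p=\lfloor N^{1+a}\rfloor$, $b=b_0\ln N$, and $\rho=N^{-\kappa}$. Each type $\alpha\in\{1,\dots,p\}$ is independently *relevant* with probability $\rho$. We set $\theta_\alpha=\theta$ for relevant types and $\theta_\alpha=0$ otherwise. Independently for each pair $i<j$,

$$
\Pr[A_{ij}=\alpha]=\frac{2b}{N^2}\,(1+\theta_\alpha\sigma_i\sigma_j), \tag{2}
$$

and the pair is a non-edge with the remaining probability. Each type has about $b$ edges, and the average degree is $c\simeq2bp/N=N^{a+o(1)}$. Algorithms know the constants (1), but not which types are relevant.

Write $q(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$. An estimate $\hat\sigma$ *recovers* the modules if $|q(\sigma,\hat\sigma)|\to1$ in probability. It *detects* them if, for some $\epsilon>0$ and all large $N$, we have $|q(\sigma,\hat\sigma)|\ge\epsilon$ with probability at least $\epsilon$.

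For fixed, known parameters, the detectability threshold is $\sum_\alpha c_\alpha\theta_\alpha^2=1$, where $c_\alpha$ is the average degree of type $\alpha$ [2–4]. A related model with a bounded number of layers also has no computational gap [5]. For growing numbers of layers, the evidence for hardness comes from low-degree polynomials [6, 7]. In particular, Lei, Zhang, and Zhu [6] found a gap for layers of unknown signs. They suggested seeking a reduction and noted that sparsity is an obstacle. Existing reductions connect small hidden communities to planted clique [8], and noisy XOR problems to one another and to tensor PCA [9].

Our starting point is learning parity with noise (LPN). The task is to find a secret $s\in\mathbb F_2^n$ from independent samples $(v,\langle v,s\rangle+e)$. Here $v$ is uniform in $\mathbb F_2^n$, and $e=1$ with probability $(1-\beta)/2$ for a constant $\beta\in(0,1)$. The best known algorithms take time $2^{O(n/\ln n)}$ [10]. Subexponential hardness of LPN is an established cryptographic assumption [11].

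**Theorem.** *Assume (1), and let $\kappa_*=(a+b_0\theta^2)/2$.*

*(i) If $\kappa<a/2$, a polynomial-time algorithm recovers the modules. On the lower-order network consisting of the relevant types, this holds for all $\kappa<a$.*

*(ii) With unlimited computation, the modules can be recovered if $\kappa<\kappa_*$, and cannot be detected if $\kappa>\kappa_*$.*

*(iii) Let $\kappa>a/2$. If a randomized polynomial-time algorithm detects the modules, then LPN at every constant noise rate can be solved with constant success probability in time $n^{O(\sqrt n)}$. The same conclusion holds if such an algorithm distinguishes the model, with constant advantage, from the model with no relevant types.*

Thus $a/2<\kappa<\kappa_*$ is an infeasible phase if LPN is hard. The higher-order network determines the modules, the lower-order network reveals them to a spectral method, and no efficient algorithm can detect them in the higher-order network.

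*Merging the types.*— Suppose that $k$ types are relevant, so that $k\simeq\rho p$ with high probability when $\kappa<a$. Erasing the labels gives an ordinary SBM with edge probabilities $(2bp/N^2)(1+\bar\theta\sigma_i\sigma_j)$, where $\bar\theta=\theta k/p$.

A graph with independent edges of probability $O(c/N)$, where $c\ge\ln N$, has an adjacency matrix within $O(\sqrt c)$ of its mean in operator norm, with high probability [12]. Hence the leading eigenvector of the centered adjacency matrix recovers $\sigma$ when $c\bar\theta^2\to\infty$. Here $c\bar\theta^2=N^{a-2\kappa+o(1)}$. For the relevant types alone, the corresponding quantity is $N^{a-\kappa+o(1)}$. This proves (i).

*The information-theoretic threshold.*— Set $M=\lfloor\frac a2\log_2N\rfloor$. By (1), $8eb/M\le0.95$ for large $N$. A Poisson variable $m$ of mean at most $4b$ therefore satisfies

$$
\mathbb E[2^m;\,m\ge M]\le\sum_{m\ge M}\Big(\frac{8eb}{m}\Big)^m\le1,
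\qquad
\Pr[m\ge M]\le2N^{-a/2}. \tag{3}
$$

Consider the Poisson version of the model, in which type $\alpha$ is a Poisson collection $E_\alpha$ of ordered pairs $(i,j)\in V^2$ with intensity $b(1+\theta_\alpha\sigma_i\sigma_j)/N^2$. Ignoring orientations, it can be coupled with (2) pair by pair so that the expected number of differing edges is $O(c^2)=N^{2a+o(1)}$.

Let $Q$ be the law of an irrelevant type. The likelihood ratio of a relevant type with assignment $\tau$ is

$$
L_\tau(E)=e^{-b\theta(\sum_i\tau_i/N)^2}\prod_{(i,j)\in E}(1+\theta\tau_i\tau_j),
\qquad
\mathbb E_QL_\sigma L_\tau=e^{b\theta^2q(\sigma,\tau)^2}.
$$

Put $\Gamma=p\rho^2e^{b\theta^2}\simeq N^{1+2(\kappa_*-\kappa)}$.

Suppose that $\kappa>\kappa_*$. Bounding relative entropy by the $\chi^2$ divergence shows that the Poisson network carries at most $\Gamma=o(N)$ nats about $\sigma$. The list of differing edges has entropy $o(N)$, so $I(\sigma;A)=o(N)$. An estimate independent of $\sigma$ has $|q|\ge\epsilon$ with probability at most $2e^{-\epsilon^2N/2}$. Detection would therefore require $I(\sigma;A)=\Omega(N)$, and is impossible.

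For recovery, part (i) lets us assume $a/2\le\kappa<\kappa_*$. We maximize

$$
F(\tau)=\sum_\alpha L_\tau(E_\alpha)\,\mathbf 1\{|E_\alpha|\le M\}.
$$

Given $\sigma$, the summands are independent. They lie in $[0,1/\rho]$ and have second moment at most $2e^{b\theta^2}$, because $\rho L_\sigma\le1$ when $|E_\alpha|\le M$.

Tilting $Q$ by $L_\tau$ or by $L_\sigma L_\tau$ gives a Poisson collection of mean size at most $4b$. By (3), uniformly in $\tau$,

$$
\mathbb EF(\tau)=p(1-\rho)+p\rho\,e^{b\theta^2q(\sigma,\tau)^2}+o(\Gamma/\rho).
$$

Bernstein's inequality bounds the probability of a deviation of $\Gamma/(8\rho)$ by $e^{-\Omega(\Gamma)}$. Since $\Gamma\gg N$, with high probability no $\tau$ has such a deviation. The differing edges change $F$ by at most $N^{2a+o(1)}/\rho=o(\Gamma/\rho)$.

A maximizer consequently satisfies $e^{b\theta^2q^2}\ge e^{b\theta^2}/2$, so $q^2\ge1-O(1/\ln N)$. This proves (ii).

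*Pinning.*— We turn to (iii). A *parity test* consists of a tuple $I$ of vertices, possibly with repetitions, and a bias $\gamma\ge0$. Its outcome is a sign $y$ with $\mathbb E[y\mid\sigma]=\gamma\sigma_I$, where $\sigma_I$ is the product of the spins along the tuple. Outcomes of different tests are independent given $\sigma$.

We will generate each edge type from one parity test. Tests on many vertices can be produced from LPN samples by encoding the secret into the spins. This idea is due to Bangachev, Bresler, Tiegel, and Vaikuntanathan [13].

The difficulty lies in the tests on few vertices, such as those responsible for the signal in the merged graph. The encoding cannot produce them. Nor can they be neglected, since near the threshold they carry almost $N$ bits about $\sigma$. The following lemma shows that their dependence on $\sigma$ can be confined to a small set of *pinned* spins. Two laws are called *close* if their total variation distance is $o(1)$.

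**Lemma.** *Fix $\delta>0$. Let $1\le j\le\ln N/(\ln\ln N)^2$, let $U\subseteq V$, and let $\sigma$ be uniform on $\{\pm1\}^U$. Consider $N^{O(1)}$ fixed tests $(I_r,\gamma_r)$ on $U$, each of length at most $j$, such that*

$$
\sum_{r:\,i\in I_r}\gamma_r^2\le N^{-\delta}\qquad\text{for every }i\in U. \tag{4}
$$

*There is a randomized polynomial-time procedure that takes the tests, $\sigma$, and the outcomes $y$, and returns a set $R\subseteq U$ with $|R|\le N^{1-\delta/(32j)}$. The law of $(y,R,\sigma)$ is close to a law under which $\sigma_{U\setminus R}$ is uniform given $(y,R,\sigma_R)$. The error bound depends only on $N$ and $\delta$.*

The usual pinning lemma [14] gives approximate independence for bounded sets of spins, and presampling in cryptography [15] concerns observers who make few queries. We need all the unpinned spins to be jointly uniform. The proof iterates the Hubbard–Stratonovich transformation, whose single application decomposes a quadratic model into product measures [16].

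*Proof.* We reveal auxiliary observations until the posterior is nearly a product measure with weak fields, and then remove the fields by pinning.

Tests with empty tuples can be ignored. Put $X_r=y_r\operatorname{artanh}\gamma_r$. Given $\sigma$, these variables are independent, with $|X_r|\le2\gamma_r$ and $|\mathbb EX_r|\le2\gamma_r^2$. The posterior of an assignment $\tau$ is proportional to $e^{H_0(\tau)}$, where

$$
H_0(\tau)=\sum_rX_r\tau_{I_r}.
$$

We treat a polynomial as a list of terms, each with an ordered list of variables, and never simplify it. Let $\eta=N^{-\delta/(8j)}$. By the bound on $j$, the quantity $1/\eta$ exceeds every fixed power of $\ln N$.

*One step.* Suppose that the log-posterior is the sum of fields $\sum_if_i\tau_i$, an *active* polynomial, and a *deferred* polynomial. Drop constants, and group the active terms by their first variable as $\sum_i\tau_ih_i(\tau)$. With fresh standard Gaussians $g_i$, reveal

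$$
\zeta_i=\sigma_i+\frac{g_i}{\sqrt\eta}+\frac{h_i(\sigma)}{\eta}\qquad(i\in U). \tag{5}
$$

Up to a constant, this adds to the log-posterior

$$
\sum_i\Big[\eta\zeta_i\tau_i+\zeta_ih_i(\tau)-\tau_ih_i(\tau)-\frac{h_i(\tau)^2}{2\eta}\Big]. \tag{6}
$$

The field $f_i$ thus increases by $\eta\zeta_i$, and the first variable $\tau_i$ of each active term is replaced by the number $\zeta_i$. We add the squares in (6) to the deferred polynomial.

*Iteration.* Let $L=2^P\ge\max(2,10/\delta)$ be a constant. In phase $\nu=0,\dots,P-1$, start with $H_\nu$ active and perform $2^\nu j$ steps. This removes all variables from the active terms. The deferred polynomial then becomes $H_{\nu+1}$. There are $D\le Lj$ steps in total, and the final posterior is

$$
\mu(\tau)\propto\exp\Big(\sum_if_i\tau_i+H_P(\tau)\Big). \tag{7}
$$

With $l=2^\nu$, every term of $H_\nu$, at any point of its processing, has the form

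$$
\pm(2\eta)^{1-l}X_{r_1}\cdots X_{r_l}\times(\text{at most }lj\text{ factors}). \tag{8}
$$

Each factor is a variable $\tau_i$ or a previously revealed $\zeta_i$, at a vertex $i$ of one of the tests $r_1,\dots,r_l$. These tests form a connected hypergraph, and each sequence $(r_1,\dots,r_l)$ indexes at most $D^{l-1}$ terms.

These properties follow by induction, because a term of $H_{\nu+1}$ is specified by a step and two terms that have the same first variable at that step. In particular, there are only $N^{O(1)}$ terms.

*Size of the terms.* Let $\Delta_i$ be the change in $H_P(\sigma)$ when $\sigma_i$ is flipped with all observations held fixed. Condition on $\sigma$ and on the Gaussians, and assume that all Gaussians are at most $\ln N$ in absolute value. This assumption fails with probability $N^{-\omega(1)}$. We claim that, in $L^2$ over the outcomes $y$,

$$
\|h_i(\sigma)\|_2\le2N^{-\delta/5}\ \text{ at every step},
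\qquad
\|\Delta_i\|_2\le4N^{-\delta L/5}\le4N^{-2}. \tag{9}
$$

Up to sign, both $h_i(\sigma)$ and $\Delta_i/2$ are sums of terms (8) whose tests include the vertex $i$. Substitute (5) recursively. Each $\zeta$ factor becomes either $\sigma+g/\sqrt\eta$, which has absolute value at most $1/\eta$, or $1/\eta$ times a term from an earlier step.

The result is a sum over trees of terms, with depth at most $D$ and branching at most $Lj$. The number $u$ of $X$ factors in a tree is therefore at most $L(Lj)^{D+1}=N^{o(1)}$. For $\Delta_i$, it is at least $L$.

List the $X$ factors in depth-first order. A given sequence arises from at most $(D2^j)^u$ trees, since at each node we need only choose the term and the factors to expand. Each tree has a coefficient of size at most $\eta^{-(j+1)u}$. The part of order $u$ is thus

$$
W_u=\sum_{r_1,\dots,r_u}C(r_1,\dots,r_u)\,X_{r_1}\cdots X_{r_u},
\qquad |C|\le K^u,
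$$

where $K=D2^j\eta^{-(j+1)}\le N^{\delta/4+o(1)}$. The coefficients do not depend on $y$. They vanish unless the tests are connected and include the vertex $i$.

To bound $\mathbb EW_u^2$, consider a sequence of $2u$ tests in its expansion. List its distinct members so that each contains $i$ or meets an earlier member. There are at most $(4u)^{2u}$ ways to choose the length of this list and assign the $2u$ slots to its entries.

An entry of multiplicity $m$ contributes at most $2^m\gamma_r^{\max(m,2)}$. It must meet a set of at most $2uj$ vertices, so by (4) the sum over that entry is at most $2uj\,(2N^{-\delta/2})^m$. Summing over the entries from last to first gives

$$
\|W_u\|_2\le\big(16Ku^2jN^{-\delta/2}\big)^u\le N^{-\delta u/5}.
$$

Summing over $u$ proves (9).

*Comparison with a product measure.* Let $\mu_0(\tau)\propto\exp(\sum_if_i\tau_i)$ and $G=\mu/\mu_0$. By the Cauchy–Schwarz and Efron–Stein inequalities,

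$$
d_{\rm TV}(\mu,\mu_0)^2\le1-\big(\mathbb E_{\mu_0}\sqrt G\big)^2
=\operatorname{Var}_{\mu_0}\sqrt G\le\sum_i\mathbb E_\mu[1-B_i^2].
$$

Here $B_i=\sum_{\tau_i}\sqrt{\mu(\tau_i\mid\tau_{-i})\,\mu_0(\tau_i)}$. The ratio of these two one-spin laws is at least $e^{-|\Delta_i|}$, so $1-B_i^2\le\min(1,|\Delta_i|)$.

Since $\mu$ is the exact posterior, a sample from $\mu$ has the same joint law with the observations as $\sigma$ does. We can therefore apply (9), and obtain $\mathbb E\,d_{\rm TV}(\mu,\mu_0)^2=O(1/N)$.

*Removing the fields.* Independently for each $i$ with $\sigma_if_i>0$, put $i$ in $R$ with probability $1-e^{-2|f_i|}$. The likelihood of $i\notin R$ is $e^{-|f_i|-f_i\tau_i}$, which cancels the field. If $\sigma$ had conditional law $\mu_0$, the spins outside $R$ would therefore be exactly uniform given the observations, $R$, and $\sigma_R$.

Finally, (5) and (9) give $\mathbb E|f_i|=O(D\sqrt\eta\ln N)$ when the Gaussians are bounded as above. Markov's inequality gives $|R|\le\eta^{1/4}N$ with probability $1-o(1)$. If this bound fails, the procedure returns the empty set. ∎

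*From parity tests to the network.*— Assume that $\kappa>a/2$, and set

$$
\delta=\kappa-\frac a2,\qquad
\lambda=\frac{\delta}{32},\qquad
S=\Big\lceil\frac{4(2+a)}{\lambda}\Big\rceil,\qquad
d=\Big\lfloor\frac{\ln N}{2^{S+1}(\ln\ln N)^2}\Big\rfloor.
$$

Also set $j_t=2^{S+2-t}d$ for $1\le t\le S$, and $u_0=Sj_1$. All real computations are carried out with polynomially many bits, which changes the laws by $o(1)$.

We first describe a signed version of the model. Each type has a Poisson number $m$ of independent uniform pairs $e=(i,j)\in V^2$, with mean $4b$. Write $\sigma_e=\sigma_i\sigma_j$. The pairs carry signs $y_e$, whose density relative to uniform signs is

$$
1-\rho+\rho\prod_e(1+\theta y_e\sigma_e)
=1+\rho\sum_{z\ne\emptyset}\theta^{|z|}\prod_{e\in z}y_e\sigma_e. \tag{10}
$$

Here $z$ runs over subsets of the $m$ pairs.

To obtain (2), delete loops and negative edges. Given the relevant types, what remains is a Poisson multigraph with twice the rates (2). On a pair with one or two edges, retain at most one, each with probability $1/2$. On other pairs retain nothing.

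The probability of retaining type $\alpha$ is then (2) multiplied by $1-O(c^2/N^2)$. The total variation error over all pairs is $O(c^3/N)=o(1)$, because $a<1/3$. It thus suffices to generate the signed model.

Call a type *oversized* if $m>M$. For any other type, choose a subset $z$ of its pairs with probability

$$
w_z=\begin{cases}
1/(4M^{u_0}),&1\le|z|\le u_0\quad(\text{short}),\\
2^{-M-1},&|z|>u_0\quad(\text{long}),
\end{cases}
$$

and choose $z=\emptyset$ with the remaining probability. If $z=\emptyset$, draw uniform signs. Otherwise, perform a parity test on the $2|z|$ endpoints, with bias $\gamma_z=\rho\theta^{|z|}/w_z$. Then draw the signs uniformly, subject to $\prod_{e\in z}y_e$ being the outcome. Averaging over $z$ gives exactly (10).

Long tests have bias at most $2N^{-\delta}$. Short tests have bias at most $\rho N^{o(1)}$, since $M^{u_0}=N^{o(1)}$. With high probability, every vertex lies in at most $N^{a+o(1)}$ pairs. The sum in (4) over all short tests is then at most $N^{-2\delta+o(1)}$, so any subset of them satisfies (4).

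*Pinning in stages.*— The reduction draws its own uniform assignment $\sigma^0$, together with the pairs and the subsets $z$ of all types. Pinning shortens the remaining tests, so the lemma must be applied repeatedly. The decreasing thresholds $j_t$ will make a constant number of stages suffice.

At stage $0$, choose the relevance of each oversized type and generate its signs from $\sigma^0$. Pin the set $R_0$ of all endpoints of relevant oversized types. By (3),

$$
\mathbb E|R_0|\le2p\rho\,\mathbb E[m;\,m>M]\le N^{1-\delta+o(1)}.
$$

At stage $t=1,\dots,S$, *resolve* every short test that is still unresolved and has at most $j_t$ positions outside $R_0\cup\dots\cup R_{t-1}$. This means drawing its outcome from $\sigma^0$. After multiplication by the pinned spins, these outcomes are tests of length at most $j_t$ on the unpinned vertices. Apply the lemma to them, and pin the resulting set $R_t$. It satisfies $|R_t|\le N^{1-\lambda/j_t}$.

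Let $R=R_0\cup\dots\cup R_S$. Let $\mathcal T$ record all pairs and subsets $z$, the signs and outcomes drawn so far, the sets $R_t$, and $\sigma^0_R$. After stage $0$, the unpinned spins are exactly uniform given the record. Applying the lemma $S$ times gives the following property.

**(P)** *The law of $(\mathcal T,\sigma^0)$ is close to a law under which $\sigma^0_{V\setminus R}$ is uniform given $\mathcal T$.*

If we also drew the unresolved outcomes from $\sigma^0$, we would obtain exactly the signed model. We will draw them from LPN samples instead.

Let $\mathbb F$ be the field with $2^\ell$ elements, where $\sqrt N\le2^\ell<2\sqrt N$. Divide $V\setminus R$, in order, into blocks of size $2^\ell$ and fewer than $2^\ell$ leftover vertices.

**Claim.** *With high probability, every unresolved test hits at least $d$ blocks exactly once.*

*Proof.* Fix a type $\alpha$. If its test is never resolved, the sets $R_t$ are the same as in the run with $\alpha$ omitted and all other random choices unchanged. In that run they are independent of the tuple of $\alpha$. It therefore suffices to bound the failure probability by $o(1/p)$ for a uniform tuple and fixed sets $R_t$.

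Put $\phi=N^{-\lambda/j_1}$. We may assume that $|R_0|\le\phi N$, as this holds with high probability. Then $|R|\le(S+1)\phi N=o(N)$. There are three ways to fail.

First, suppose that a short test is never resolved, but ends with at most $2d$ positions outside $R$. Let $n_t$ be its number of positions in $R_t$. It had more than $j_t$ unpinned positions at the start of stage $t$, so

$$
n_t+\dots+n_S\ge j_t-2d\ge j_t/2\qquad(1\le t\le S).
$$

Summation by parts, with $1/j_0$ read as zero, gives

$$
\sum_{t=1}^S\frac{n_t}{j_t}
=\sum_{t=1}^S\Big(\frac1{j_t}-\frac1{j_{t-1}}\Big)(n_t+\dots+n_S)\ge\frac S4.
$$

Each such allocation of positions to $R_1,\dots,R_S$ has probability at most $\prod_tN^{-\lambda n_t/j_t}\le N^{-\lambda S/4}$. There are at most $(S+1)^{2u_0}=N^{o(1)}$ allocations. The total probability is at most $N^{-2-a+o(1)}$.

Second, suppose that a long test with $2u$ positions has at most $2d$ of them outside $R$. Then at least $u$ lie in $R$. This has probability at most

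$$
[4(S+1)\phi]^u\le\phi^{u_0/2}=N^{-\lambda S/2}.
$$

Third, suppose that more than $2d$ positions lie outside $R$, but fewer than $d$ blocks are hit exactly once. Then at least $d/2$ positions are leftover vertices or fall in a block hit earlier in the tuple. A tuple has at most $2M$ positions, so this has probability at most $(N^{-1/2+o(1)})^{d/2}=N^{-\omega(1)}$.

All three bounds are $o(1/p)$. ∎

*Inserting the LPN samples.*— Given an LPN instance of dimension $n$, take the least $N$ with $d\ell\ge n$. Since $d\ell=\Theta(\ln^2N/(\ln\ln N)^2)$, we have $N=n^{O(\sqrt n)}$.

Pad the sample vectors with uniform bits, and the secret with zeros, to dimension $d\ell$. Identify the sample space with $\mathbb F^d$. The secret linear functional can then be written as $\langle v,s\rangle=\operatorname{Tr}\sum_{k<d}v_ks_k$ with $s_k\in\mathbb F$.

Name the blocks by distinct elements $x\in\mathbb F$, and the vertices within each block by $w\in\mathbb F$. For a vertex $i=(x,w)$, put

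$$
\psi_i=w\,(1,x,\dots,x^{d-1})\in\mathbb F^d.
$$

Put $\psi_i=0$ for pinned and leftover vertices. The planted assignment of the output network will be

$$
\sigma_i=\sigma^0_i\,(-1)^{\langle\psi_i,s\rangle}. \tag{11}
$$

The reduction does not know this assignment. For each fixed $s$, however, the multiplier in (11) is a function of $\mathcal T$ and equals $1$ on $R$. By (P), the law of $(\mathcal T,\sigma)$ is close to that of $(\mathcal T,\sigma^0)$. The signs and outcomes already generated from $\sigma^0$ are therefore also valid for $\sigma$.

For each unresolved test $(I,\gamma)$, take a fresh LPN sample $(v,\xi)$. Select the first $d$ positions of $I$ that lie in blocks hit exactly once. Replace their vertices within the same blocks so that

$$
\sum_{i\in I}\psi_i=v, \tag{12}
$$

where the sum counts multiplicities. The $d$ block names are distinct, so (12) is an invertible Vandermonde system in the $d$ coordinates $w$. Since $v$ is uniform, its solution is uniform.

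The old coordinates were also uniform given all other choices. Indeed, changing them affects neither the resolved tests, nor $R$, nor the selected positions. The replacement thus preserves the law of $(\mathcal T,\sigma^0)$.

By (11) and (12), the sign $\sigma_I^0(-1)^\xi$ has conditional mean $\beta\sigma_I$. Multiply it by an independent sign of mean $\gamma/\beta$, which is possible because $\gamma=o(1)$. Use the result as the outcome of the test. These outcomes are conditionally independent and have the required means.

We have generated, in time $N^{O(1)}$, a network $A$ such that the law of $(A,\sigma)$ is close to that of the model (2). This holds for every secret $s$.

*Recovering the secret.*— Run the assumed algorithm on $A$. With probability at least $\epsilon-o(1)$, it returns $\hat\sigma$ with $|q(\sigma,\hat\sigma)|\ge\epsilon$. Let $\pi(x)=\sum_{k<d}s_kx^k$. On block $x$, the product $\sigma\sigma^0$ is the character

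$$
w\longmapsto(-1)^{\operatorname{Tr}(w\pi(x))}.
$$

The blocks cover all but $o(N)$ vertices. Hence $\hat\sigma\sigma^0$ has absolute correlation at least $\epsilon/2$ with this character on at least a fraction $\epsilon/3$ of the blocks.

For each block, list all characters with that much correlation. By Parseval's identity, each list has at most $4/\epsilon^2$ entries. Choose $d$ distinct random blocks and one random entry from each list, and interpolate a polynomial of degree less than $d$. The result is $\pi$ with probability at least $(\epsilon^3/16)^d=N^{-o(1)}$.

Repeat this $N$ times, and select the candidate that agrees best with $N$ fresh LPN samples. This finds $s$ with probability at least $\epsilon-o(1)$, in total time $N^{O(1)}=n^{O(\sqrt n)}$.

It remains to treat distinguishing algorithms. Consider a second version of the reduction, in which all long tests have bias zero. Long tests are never resolved, so the two versions have the same output law when the bits $\xi$ are uniform.

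On true LPN samples, the second version generates, up to $o(1)$ in total variation, the signed model with the long biases removed. In that model, the likelihood ratios of one type under assignments $\sigma$ and $\sigma'$ have inner product at most $1+\rho^2N^{o(1)}q(\sigma,\sigma')^2$. For short tests, this follows from the bound on their biases. For oversized types, it follows from (3) and the inequality $(1+\theta^2q^2)^m-1\le2^mq^2$.

The $\chi^2$ divergence of that model from the model with no relevant types is therefore at most

$$
\mathbb E_{\sigma,\sigma'}\exp\big(N^{1-2\delta+o(1)}q(\sigma,\sigma')^2\big)-1=o(1).
$$

A distinguisher with constant advantage thus separates LPN samples from uniform ones through at least one of the two versions. Such a distinguisher yields an algorithm that finds the secret with constant probability and polynomial overhead [17]. We try both versions and verify the answers on fresh samples. This completes the proof of (iii). ∎

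The infeasible phase in the theorem is a narrow range of exponents. It is much wider in the signed multigraph (10) if $\theta=1$ and every type has exactly $m=\lfloor(\kappa-\epsilon)\log_2N\rfloor$ pairs, for a small $\epsilon>0$. The reduction applies with $M=m$, since no type is oversized and $\rho2^M\to0$. The recovery argument applies with $\mathbb E_QL_\sigma L_\tau=(1+q^2)^m$ and $\Gamma=p\rho^22^m$, and succeeds for $\kappa<a-\epsilon$. In that model, a suitable $m$ puts every $\kappa\in(a/2,a)$ in the infeasible phase.

We have shown that, if LPN is hard, algorithmic infeasibility can affect all polynomial-time methods, and that in the regime (1) none improves on the exponent attained by merging the edge types. The result requires logarithmically many edges per type and an average degree $N^{a+o(1)}$, although $a$ may be arbitrarily small. It does not cover bounded average degree, types with polynomially many edges, or the prior of unknown signs studied in [6].
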